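\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{notation}[theorem]{Notation}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ca}{\mathcal A}
\newcommand{\cb}{\mathcal B}
\newcommand{\ce}{\mathcal E}
\newcommand{\cf}{\mathcal F}
\newcommand{\ch}{\mathcal H}
\newcommand{\cj}{\mathcal J}
\newcommand{\cl}{\mathcal L}
\newcommand{\cn}{\mathcal N}
\newcommand{\co}{\mathcal O}
\newcommand{\cq}{\mathcal Q}
\newcommand{\cu}{\mathcal U}
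\newcommand{\cv}{\mathcal V}
\newcommand{\ep}{\varepsilon}
\newcommand{\ga}{\gamma}
\newcommand{\la}{\lambda}
\newcommand{\si}{\sigma}
\newcommand{\fm}{\mathfrak m}
\DeclareMathOperator{\osc}{osc}
\newcommand{\step}[1]{\par\smallskip\noindent\textit{#1}}

\begin{document}

\title[The price of H\"older continuity]{The Price of H\"older Continuity for Relaxed Controls in Rough Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compute the value lost when the relaxed controls of a rough differential equation must be $\ep$-H\"older in the $2$-Wasserstein distance, with a large constant $L$. The noise is a fractional Brownian motion with Hurst parameter $H>1/3$. The action lies in $[0,1]$ and enters affinely, apart from a cost vanishing at both endpoints. Under a transversality condition, $L^{\chi}$ times the loss converges almost surely to a weighted local time of the switching function. Without the cost, $\chi=2H/\ep$. If the cost is positive inside the interval and monotone near its ends, $\chi=2H/(\ep+H(\ep-\frac12)^+)$ for relaxed controls and $\chi=2H/(\ep+H\ep)$ for non-randomized ones. We give a class of problems where the limit is almost surely positive, so that randomization improves the order of the loss.
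\end{abstract}

\maketitle

\section{Introduction}

This article concerns the pathwise control problem studied in \cite{ACHT,CHT} as a model for reinforcement learning in a non-Markovian environment. We consider its single-input version. A relaxed control is a measurable path $(\ga_t)$ of probability measures on $U=[0,1]$, with mean $u_t=\int_Ua\,\ga_t(da)$. Given a fractional Brownian motion $\zeta$ with Hurst parameter $H>1/3$, the state solves the rough differential equation
\begin{equation}\label{eq:state}
x_t=x_0+\int_0^t(b_0+u_sb_1)(x_s)\,ds+\int_0^t\si(x_s)\,d\zeta_s .
\end{equation}
For each realization of $\zeta$, one maximizes
\begin{equation}\label{eq:J}
J(\ga)=\int_0^T(R_0+u_tR_1)(x_t)\,dt+G(x_T)-\int_0^T\!\!\int_Ug(a)\,\ga_t(da)\,dt ,
\end{equation}
where $g\ge0$ is an action cost with $g(0)=g(1)=0$. Let $V$ be the supremum over all relaxed controls. In order to gain compactness, Ashkarian, Chakraborty, Honnappa and Tindel \cite{ACHT} optimize over the smaller set
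\begin{equation}\label{eq:class}
\cv^{\ep,L}=\{\ga:\ W_2(\ga_s,\ga_t)\le L|t-s|^{\ep}\ \text{ for all } s,t\in[0,T]\}.
\end{equation}
We ask how much value this restriction costs, and whether relaxed controls pay less for it than \emph{strict} controls, that is, those of the form $\ga_t=\delta_{u_t}$.

Theorem \ref{thm:main} answers both questions for $0<\ep\le1$. It assumes that the switching function $\phi$ of an optimal control and its Gubinelli derivative $\psi$ never vanish together. If $V_L$ is the constrained value, then almost surely
\begin{equation}\label{eq:intro}
\lim_{L\to\infty}L^{\chi}(V-V_L)=\kappa\,\min\int_0^T|\psi_t|^{\ep\chi/H}\,\ell(dt).
\end{equation}
Here $\ell$ is the local time of $\phi$ at $0$, the minimum is over unconstrained optimal controls, and $\kappa\in(0,\infty)$ depends neither on the dynamics nor on $R_0,R_1,G$. We treat $g\equiv0$ and \emph{barriers}, that is, costs which are positive on $(0,1)$ and monotone near $0$ and $1$. The exponent $\chi$ is as follows.
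\[
\renewcommand{\arraystretch}{2.1}
\begin{array}{c|cc}
 &\text{relaxed controls}&\text{strict controls}\\ \hline
g\equiv0&\dfrac{2H}{\ep}&\dfrac{2H}{\ep}\\
g\text{ a barrier}&\dfrac{2H}{\ep+H(\ep-\frac12)^+}&\dfrac{2H}{\ep+H\ep}
\end{array}
\]
For Brownian noise and Lipschitz controls, the three exponents are $1$, $4/5$ and $2/3$.

\begin{remark}
The limit in \eqref{eq:intro} can vanish, for instance when no switch is needed. Proposition \ref{prop:positive} gives a class of problems where it is almost surely positive. In that class, with a barrier, strict controls lose a larger order of magnitude than relaxed ones, although they attain $V$ when there is no constraint.
\end{remark}

The change at $\ep=1/2$ comes from the distance $W_2$. Up to this threshold, mass can jump from $0$ to $1$ without visiting the barrier. Above it, mass has to cross, and the efficient way is to send it in many small packets. A strict control must cross with all of its mass at once.

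That measures can teleport along $1/p$-H\"older curves for $W_p$, while more regular curves are carried by continuous particles, is known; see Wolansky \cite{Wol} and Abedi \cite{Abe}. On the control side, Caponigro, Ghezzi, Piccoli and Tr\'elat \cite{CGPT} give polynomial upper bounds for the loss caused by a total variation penalty in deterministic problems with chattering. Upper bounds for piecewise constant controls of diffusions are proved in \cite{JPR}, and \cite{Aut} studies the tracking of a fractional Brownian motion under proportional costs. We know of no earlier rate for the constraint \eqref{eq:class}. Formula \eqref{eq:intro} gives the exponent and the leading coefficient. It requires neither uniqueness of the optimal control nor a second order sufficient condition.

The main probabilistic difficulty is that pathwise optimal controls depend on the whole future of $\zeta$. Laws of large numbers with a local time as limit are known for a given process \cite{Jac,Jeg,JNP}, and almost surely at all levels for the crossings of fractional Brownian motion \cite{DLMP}. We need one which holds for all switching functions at once. Uniformity of Brownian local times over classes of curves goes back to Bass and Burdzy \cite{BB}, and we use a counting argument of Angel, Balka, M\'ath\'e and Peres \cite{ABMP}. Our treatment of the barrier follows the $\Gamma$-convergence approach to phase transitions \cite{Mod}.

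Three matters are left aside: \textbf{(i)} actions of higher dimension; \textbf{(ii)} rewards with an entropy term; \textbf{(iii)} a closed form for $\kappa$, which we obtain as the limit of a variational problem.

Section \ref{sec:setting} sets up the problem and Section \ref{sec:statement} states the theorem. The law of large numbers is proved in Section \ref{sec:lln}, and the problem with a frozen switching function is solved in Section \ref{sec:frozen}. Section \ref{sec:proof} proves the theorem. Section \ref{sec:positive} deals with positivity of the limit and with the Lipschitz case.

\section{The rough control setting}\label{sec:setting}

\begin{notation}
We write $\ga(g)=\int g\,d\ga$, $\osc w=\max w-\min w$, and $|A|$ for the Lebesgue measure of $A$. For $e\in L^1([0,T])$ we set $\|e\|_*=\sup_t|\int_0^te_s\,ds|$. The letter $B$ denotes a real fractional Brownian motion with parameter $H$. Constants $C$ may change from line to line. In pathwise statements they may depend on the sample path.
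\end{notation}

\subsection{Dynamics and rewards}

\begin{hypothesis}\label{hyp:coeff}
The path $\zeta$ is a $d$-dimensional fractional Brownian motion with $H\in(\frac13,1)$, with its canonical geometric lift. The vector fields $b_0,b_1,\si_1,\dots,\si_d$ on $\R^m$ belong to $C_b^\infty$, and the functions $R_0,R_1,G$ are smooth.
\end{hypothesis}

\begin{hypothesis}\label{hyp:cost}
The function $g:[0,1]\to[0,\infty)$ is continuous and $g(0)=g(1)=0$. Either $g\equiv0$, or $g$ is a barrier: it is positive on $(0,1)$ and monotone in a neighborhood of each endpoint.
\end{hypothesis}

Let $\cu$ be the set of measurable $u:[0,T]\to[0,1]$, with the weak-$*$ topology. This topology is compact and is metrized by $\|\cdot\|_*$. Write $J(\ga)=\cj(u)-\int_0^T\ga_t(g)\,dt$. The Bernoulli control $(1-u_t)\delta_0+u_t\delta_1$ has no action cost, so $V=\sup_{\cu}\cj$. We call $\co\subset\cu$ the set of maximizers of $\cj$.

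\subsection{The switching function}
For $u\in\cu$, the adjoint path solves $p_T=\nabla G(x_T)$ and
\[
-dp_t=\big[D(b_0+u_tb_1)(x_t)^{\top}p_t+\nabla(R_0+u_tR_1)(x_t)\big]dt+\sum_iD\si_i(x_t)^{\top}p_t\,d\zeta^i_t .
\]
With $[\si_i,b_1]=Db_1\,\si_i-D\si_i\,b_1$, the switching function and its Gubinelli derivative are
\begin{equation}\label{eq:phi}
\phi^u_t=p_t\cdot b_1(x_t)+R_1(x_t),\qquad
\psi^{u,i}_t=p_t\cdot[\si_i,b_1](x_t)+\nabla R_1\cdot\si_i(x_t).
\end{equation}
Along the trajectory, the $q$-function of \cite[Section 4]{ACHT} is the difference of Hamiltonians $q_t(a;\ga)=\phi^u_t(a-u_t)-g(a)+\ga_t(g)$. For a continuous function $\phi$ and an interval $I$, set
\begin{equation}\label{eq:D}
D_I(\phi,\ga)=\int_I\big(\phi_t^+-\phi_tu_t+\ga_t(g)\big)dt
=\int_I\big(|\phi_t|\,|u_t-\one_{\phi_t>0}|+\ga_t(g)\big)dt .
\end{equation}
We omit $I$ when $I=[0,T]$. Thus $D(\phi^u,\ga)=\int_0^T\max_aq_t(a;\ga)\,dt$.

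Fix $\alpha\in(\frac13,\frac12]$ with $H/2<\alpha<H$, and put $\eta=2\alpha-H$. Then $0<\eta<\alpha$ and $H+\eta\le1$.

\begin{definition}
For $K\ge1$, let $\cq_K$ be the set of pairs $(\phi,\psi):[0,T]\to\R\times\R^d$ such that, for all $s\le t$,
\begin{gather}
|\psi_t-\psi_s|\le K|t-s|^\eta,\qquad
|\phi_t-\phi_s-\psi_s\cdot(\zeta_t-\zeta_s)|\le K|t-s|^{H+\eta},\label{eq:controlled}\\
1/K\le|\phi_t|+|\psi_t|\le K.\label{eq:nondeg}
\end{gather}
We use the uniform topology on $\cq_K$, and often write $\phi$ for the pair.
\end{definition}

The set $\cq_K$ is compact, and its elements $\phi$ are uniformly $H'$-H\"older for each $H'<H$.

\begin{lemma}\label{lem:expansion}
Almost surely, the following holds.
\begin{enumerate}
\item[(i)] The pairs $(\phi^u,\psi^u)$, $u\in\cu$, are uniformly bounded and satisfy \eqref{eq:controlled} with a common $K$.
\item[(ii)] For each $\rho>0$ there is $C_\rho$ such that, for $u,v\in\cu$,
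\begin{equation}\label{eq:expansion}
\Big|\cj(v)-\cj(u)-\int_0^T\phi^u(v-u)\,dt\Big|\le\|v-u\|_{L^1}\big(\rho\|v-u\|_{L^1}+C_\rho\|v-u\|_*\big).
\end{equation}
\item[(iii)] The maps $u\mapsto\cj(u)$ and $u\mapsto(\phi^u,\psi^u)$ are continuous on $\cu$. In particular $\co$ is nonempty and compact.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the standard flow transformation; see \cite[Chapter 11]{FV} and \cite{DFG}. The equation $d\Phi=\si(\Phi)\,d\zeta$ generates a flow of diffeomorphisms $\Phi_t$. The space derivatives of $\Phi_t$ and $\Phi_t^{-1}$ of each positive order are bounded and continuous on $[0,T]\times\R^m$. Set
\[
\ch_i(t,z,\pi)=\pi\cdot D\Phi_t(z)^{-1}b_i(\Phi_t(z))+R_i(\Phi_t(z)),\qquad i=0,1 .
\]
Then $x_t=\Phi_t(z_t)$ and $p_t=D\Phi_t(z_t)^{-\top}\pi_t$, where
\[
\dot z=\nabla_\pi(\ch_0+u\ch_1),\quad z_0=x_0,\qquad
\dot\pi=-\nabla_z(\ch_0+u\ch_1),\quad\pi_T=\nabla(G\circ\Phi_T)(z_T).
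\]
The paths $(z^u,\pi^u)$ are bounded and Lipschitz, uniformly in $u$, and $\phi^u_t=\ch_1(t,z^u_t,\pi^u_t)$.

For frozen $(z,\pi)$, the pair $(\Phi_t(z),D\Phi_t(z)^{-\top}\pi)$ solves the state and adjoint equations without their drifts. Hence $t\mapsto\ch_1(t,z,\pi)$ is controlled by $\zeta$, with the derivative given in \eqref{eq:phi} and a remainder $O(|t-s|^{2\alpha})$, locally uniformly in $(z,\pi)$. The motion of $(z^u,\pi^u)$ adds $O(|t-s|)$. This proves (i).

The functions $c^u_t=\nabla_{(z,\pi)}\ch_1(t,z^u_t,\pi^u_t)$ are bounded and equicontinuous. Approximating them uniformly by $C^1$ functions and integrating by parts, we get $\|c^u(v-u)\|_*\le\rho\|v-u\|_{L^1}+C_\rho\|v-u\|_*$. Gronwall's lemma, applied to $z$ and then to $\pi$, gives after a change of $\rho$
\[
\|\phi^v-\phi^u\|_\infty+\|\psi^v-\psi^u\|_\infty\le\rho\|v-u\|_{L^1}+C_\rho\|v-u\|_* .
\]
The first variation formula for ordinary differential equations reads $\frac{d}{ds}\cj(u+s(v-u))=\int\phi^{u+s(v-u)}(v-u)\,dt$. Items (ii) and (iii) follow.
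\end{proof}

\section{Statement of the theorem and strategy}\label{sec:statement}

Our nondegeneracy assumption is a condition on the sample path:
\begin{equation}\label{eq:T}
(\phi^u_t,\psi^u_t)\neq(0,0)\quad\text{for all } u\in\co \text{ and } t\in[0,T].\tag{T}
\end{equation}

\begin{remark}\label{rmk:T}
Condition \eqref{eq:T} holds for every sample path if $b_1$ and $\si$ are constant and $\nabla R_1\cdot\si_1$ never vanishes. It also holds if $R_0=R_1=0$, $\nabla G$ never vanishes, and the vectors $b_1,[\si_1,b_1],\dots,[\si_d,b_1]$ span $\R^m$ at every point, because then $p_t\ne0$.
\end{remark}

Fix $\ep\in(0,1]$. Let $\ca_L$ be either $\cv^{\ep,L}$ or its subset of strict controls, and let $V_L=\sup_{\ca_L}J$. We distinguish four cases, and attach a number $r$ to each of them.
\begin{enumerate}
\item[(A)] $g\equiv0$, either class: $r=\infty$.
\item[(B)] $g$ a barrier, relaxed controls, $\ep\le\frac12$: $r=\infty$.
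\item[(C)] $g$ a barrier, relaxed controls, $\ep>\frac12$: $r=2\ep/(2\ep-1)$.
\item[(D)] $g$ a barrier, strict controls: $r=1$.
\end{enumerate}
Set $\nu=2/(1+H/r)$ and $\chi=H\nu/\ep$. These are the exponents displayed in the introduction.

\begin{theorem}\label{thm:main}
Assume Hypotheses \ref{hyp:coeff} and \ref{hyp:cost}. In each of the four cases there is a constant $\kappa\in(0,\infty)$, depending only on $H$, $\ep$ and, in cases \textup{(C)} and \textup{(D)}, on $g$, such that the following holds for almost every sample path satisfying \eqref{eq:T}.
\begin{enumerate}
\item[(i)] For each $u\in\co$, the measures $\frac1{2a}\one_{|\phi^u_t|\le a}\,dt$ converge weakly as $a\downarrow0$ to a finite measure $\ell^u$, and
\begin{equation}\label{eq:main}
\lim_{L\to\infty}L^\chi(V-V_L)=\kappa\,\min_{u\in\co}\int_0^T|\psi^u_t|^{\nu}\,\ell^u(dt).
\end{equation}
\item[(ii)] If $\ga^L\in\ca_L$ and $J(\ga^L)=V_L-o(L^{-\chi})$, then every limit point of the means $u^L$ belongs to $\co$ and attains the minimum in \eqref{eq:main}.
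\item[(iii)] If $\ca_L=\cv^{\ep,L}$ and $J(\ga^L)=V_L$, then $L^\chi\int_0^T\max_aq_t(a;\ga^L)\,dt$ also converges to the right side of \eqref{eq:main}.
\end{enumerate}
\end{theorem}

\begin{remark}
The maximum condition of \cite[Theorem 3.1]{ACHT} says that $\max_aq_t(a;\ga)=0$. It holds almost everywhere for maximizers over all measurable controls, which is the class used in the revised version of \cite{CHT}. Spike variations leave $\cv^{\ep,L}$, however. Item (iii) shows that maximizers in $\cv^{\ep,L}$ violate the condition for large $L$ whenever the limit is positive, and it gives the size of the defect.
\end{remark}

The proof takes place at the scales $\beta$ (time), $\la$ (size of $\phi$) and $\theta$ defined by
\begin{equation}\label{eq:scales}
\beta^{1+H/r}=L^{-1/\ep},\qquad\la=\beta^H,\qquad\theta=\la^{1/r},\qquad\text{so that}\quad\la^2=L^{-\chi}.
\end{equation}
We first freeze $\phi$ and minimize $D(\phi,\cdot)$ over $\ca_L$. Near a zero of $\phi$, the rescaled path looks like $x+|\psi_t|B$ and the constraint becomes a penalty on the mean $u$. A law of large numbers adds up these local problems. We then restore the dependence of $\phi$ on the control. The remainder in \eqref{eq:expansion} is a priori of the same order $\la^2$ as the loss. We show that it is smaller, because the relevant perturbations are $o(\la)$ in the norm $\|\cdot\|_*$.

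\section{Averaging along the switching set}\label{sec:lln}

\subsection{A law of large numbers}
For $w\in C([0,N])$ and $A\ge1$, put $F_A(w)=(A(1+\osc w)-|w_0|)^+$. Let $\cl_N$ be the set of Lipschitz functions on $C([0,N])$ which vanish on $\{F_A=0\}$ for some $A$. Adding a constant to $w$ shows that such a function satisfies $|f|\le\mathrm{Lip}(f)F_A$. For Borel $f$ with $|f|\le CF_A$, define
\[
\bar f(s)=\int_\R\E f(x+sB)\,dx,\qquad
S^N_\beta(f,\phi,I)=N\beta^{1-H}\sum_jf\big(\beta^{-H}\phi_{(jN+\cdot)\beta}\big),
\]
where the sum is over the integers $j$ with $[jN\beta,(j+1)N\beta]\subset I$. If $f\in\cl_N$, then $\bar f$ is Lipschitz on bounded subsets of $[0,\infty)$. Finally, let $k(x)=(1-|x|)^+$ and
\[
\ell^\phi_\beta(dt)=\beta^{-H}k(\beta^{-H}\phi_t)\,dt,\qquad k_\rho(w)=\int_0^1\rho\,k(\rho w_t)\,dt .
\]
Note that $k_\rho\in\cl_1$ and $\bar k_\rho\equiv1$.

\begin{proposition}\label{prop:lln}
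Almost surely, the following holds for every $K$.
\begin{enumerate}
\item[(i)] As $\beta\to0$, $\ell^\phi_\beta([0,t])$ converges uniformly in $(t,\phi)\in[0,T]\times\cq_K$ to a continuous function $\ell^\phi([0,t])$. In particular $\ell^\phi$ has no atoms, and
\begin{equation}\label{eq:margin}
|\{t:|\phi_t|\le a\}|\le C_Ka\qquad\text{for all } a>0,\ \phi\in\cq_K .
\end{equation}
\end{enumerate}
In the next two items, $\beta\to0$ along any sequence, $\phi^\beta\to\phi$ in $\cq_K$, and $I\subset[0,T]$ is an interval.
\begin{enumerate}
\item[(ii)] Let $N\ge1$ be an integer, and let $f_\beta,f$ be Borel functions on $C([0,N])$ with $0\le f_\beta,f\le CF_A$. Suppose that $\liminf f_\beta(w^\beta)\ge f(w)$ whenever $w^\beta\to w$ and $w_0w_N\ne0$. Then
\[
\liminf S^N_\beta(f_\beta,\phi^\beta,I)\ge\int_I\bar f(|\psi_t|)\,\ell^\phi(dt).
\]
The same implication holds with $\limsup$ and $\le$ in place of $\liminf$ and $\ge$.
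\item[(iii)] For $a<a'$, one has $\beta^{-H}|\{t\in I:a<\beta^{-H}\phi^\beta_t\le a'\}|\to(a'-a)\,\ell^\phi(I)$.
\end{enumerate}
\end{proposition}

\subsection{Estimates for affine functions of the noise}
Put $\mu=\min(H,1-H)$ and $\mu_0=\mu(1-H)/10$. In this subsection $\|\cdot\|_p$ is the norm of $L^p(\Omega)$.

\begin{lemma}\label{lem:moments}
Let $f\in\cl_1$, $y\in\R$, $s\in[\frac1{2K},K]$ and $X_j=f(y+sB_{j+\cdot})$. For $p\ge2$, $\iota>0$ and $n\ge1$,
\[
\Big\|\sum_{j<n}|X_j|\Big\|_p\le Cn^{1-H+\iota},\qquad\text{and}\qquad
\Big\|\sum_{j<n}X_j\Big\|_p\le Cn^{1-H-\mu_0}\quad\text{if } \bar f(s)=0 .
\]
The constant depends only on $H,p,\iota,K,A$ and $\mathrm{Lip}(f)$.
\end{lemma}

\begin{proof}
Let $(\cf_t)$ be the filtration of the two-sided Wiener process $W$ in the Mandelbrot--Van Ness representation of $B$. The $X_j$ are $\cf_{j+1}$-measurable and bounded in every $L^p$.

\step{Step 1: Conditional expectations.} We claim that for $0\le i\le j$ and $l=j-i$,
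\begin{equation}\label{eq:cond}
\|\E[X_j|\cf_i]\|_p\le C(1+l)^{-H}\big(|\bar f(s)|+(1+l)^{-\mu/2}\big).
\end{equation}
We may assume $l\ge1$. For $t\in[0,1]$ write $B_{j+t}=M_t+Z_t$, where $M$ is $\cf_i$-measurable and $Z_t=c_H\int_i^{j+t}(j+t-\tau)^{H-1/2}dW_\tau$. The derivative $\dot M_t$ is centered Gaussian with variance at most $Cl^{2H-2}$. Moreover $\mathrm{Var}\,Z_t=c(l+t)^{2H}$ and $\mathrm{Var}(Z_t-Z_0)\le1$.

Regress on $Z_0$, writing $Z_t-Z_0=\Theta_tZ_0+Y_t$ with $Y$ independent of $(Z_0,\cf_i)$. Since
\[
2\,\mathrm{Cov}(Z_t-Z_0,Z_0)=\mathrm{Var}\,Z_t-\mathrm{Var}\,Z_0-\mathrm{Var}(Z_t-Z_0),
\]
we have $|\Theta_t|\le C(l^{-1}+l^{-2H})\le Cl^{-H-\mu}$. Therefore $B_{j+\cdot}-B_j=Y+R$, where $R=M-M_0+\Theta Z_0$ satisfies $\|\sup|R|\|_p\le Cl^{-\mu}$. In particular $\sup|Y|$ is bounded in every $L^p$, uniformly in $l$.

Let $\xi=y+sB_j$ and $X'=f(\xi+sY)$. Given $\cf_i$, the variable $\xi$ is independent of $Y$ and has a density $\varphi$ with $|\varphi|\le Cl^{-H}$ and $|\varphi'|\le Cl^{-2H}$. Furthermore,
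\begin{equation}\label{eq:XX}
|X_j-X'|\le C\sup|R|\;\one\{|\xi|\le C(1+\sup|Y|+\sup|R|)\}.
\end{equation}
On the event $\{|Z_0|\le l^{H+\mu/2}\}$, the quantity $\sup|R|$ is at most the $\cf_i$-measurable variable $\Xi=\sup|M-M_0|+Cl^{-\mu/2}$. This event contributes at most $Cl^{-H}\Xi(1+\Xi)$ to $\E[|X_j-X'|\,|\cf_i]$. Its complement has probability at most $2\exp(-cl^{\mu})$. Hence $\|\E[X_j-X'|\cf_i]\|_p\le Cl^{-H-\mu/2}$.

Next, $\E[X'|\cf_i]=\int\varphi\,\Gamma\,dx$ with $\Gamma(x)=\E f(x+sY)$, and $\int(1+|x|)|\Gamma(x)|\,dx\le C$. The bound \eqref{eq:XX}, with $x$ in place of $\xi$, gives $|\int\Gamma-\bar f(s)|\le Cl^{-\mu}$. Replacing $\varphi(x)$ by $\varphi(0)$ costs $Cl^{-2H}\le Cl^{-H-\mu}$. This proves \eqref{eq:cond}.

\step{Step 2: The sum of absolute values.} We use Garsia's argument. With $\Sigma_i=\sum_{j\le i}|X_j|$, $\Sigma_{-1}=0$ and $\Sigma=\Sigma_{n-1}$,
\[
\Sigma^p\le p\sum_{j<n}|X_j|\Sigma_j^{p-1}=p\sum_{i<n}(\Sigma_i^{p-1}-\Sigma_{i-1}^{p-1})\sum_{i\le j<n}|X_j| .
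\]
Condition the $i$-th term on $\cf_{i+1}$ and apply H\"older's inequality. By \eqref{eq:cond} for $|f|$,
\[
\|\Sigma\|_p\le p\,\Big\|\max_{i<n}\sum_{i\le j<n}\E\big[|X_j|\,\big|\cf_{i+1}\big]\Big\|_p\le Cn^{1/p+1-H}.
\]
As $p$ is arbitrarily large, the first bound follows. It holds for any $n$ consecutive indices.

\step{Step 3: The centered sum.} Split $\{0,\dots,n-1\}$ into at most $\lceil n^{\mu/4}\rceil$ blocks of length at most $n'=\lceil n^{1-\mu/4}\rceil$. Let $G_l$ be the sum over block $l$, and $G_l'$ its conditional expectation at the start of the block. By \eqref{eq:cond}, $\|G_l'\|_p\le C(n')^{1-H-\mu/2}$. We apply Burkholder's inequality to $\sum(G_l-G_l')$, use $\sum G_l^2\le\Sigma\max|G_l|$, and invoke Step 2 with a large exponent. For every $\iota>0$ this yields
\[
\Big\|\sum_{j<n}X_j\Big\|_p\le Cn^{\iota}(nn')^{(1-H)/2}+Cn^{\mu/4}(n')^{1-H-\mu/2}.
\]
For small $\iota$ the right side is at most $Cn^{1-H-\mu_0}$.
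\end{proof}

\begin{lemma}\label{lem:affine}
Fix $f\in\cl_1$, $K\ge1$ and $\iota>0$. Almost surely, for all small enough $\beta$, the paths
$w^j=\beta^{-H}\big(y+v\cdot(\zeta_{t_0+(j+\cdot)\beta}-\zeta_{t_0})\big)$ satisfy
\begin{equation}\label{eq:affine}
\sum_{j<n}|f(w^j)|\le\beta^{-\iota}n^{1-H},\qquad
\Big|\sum_{j<n}\big(f-\bar f(|v|)k_\rho\big)(w^j)\Big|\le\beta^{-\iota}n^{1-H-\mu_0},
\end{equation}
simultaneously for $0\le t_0<t_0+n\beta\le T$, $|y|\le K$, $\frac1{2K}\le|v|\le K$ and $\rho\in[1,2]$.
\end{lemma}

\begin{proof}
For fixed parameters, $(w^j)_j$ has the law of $(\beta^{-H}y+|v|B_{j+\cdot})_j$, and $n\le T/\beta$. By Lemma \ref{lem:moments} and Markov's inequality, \eqref{eq:affine} with $\iota/2$ in place of $\iota$ fails with probability smaller than any power of $\beta$.

For $\beta\in[2^{-i-1},2^{-i}]$ and each $n$, take a net of mesh $2^{-Mi}$ in the admissible set of $(\beta,t_0,y,v,\rho)$. The number of points is polynomial in $2^i$. By Borel--Cantelli, the bounds with $\iota/2$ hold at all of them for large $i$. Moving to the nearest point of the net changes either sum by at most $C2^{3i-\alpha Mi}$, because $f$ and $\bar f$ are Lipschitz, $k_\rho(w)$ is Lipschitz in $(\rho,w)$, and $\zeta$ is $\alpha$-H\"older. It suffices to take $M>3/\alpha$.
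\end{proof}

\subsection{Proof of Proposition \ref{prop:lln}}
We use Lemma \ref{lem:affine} for integers $K$, rational $\iota$ and countably many $f$. All bounds below are uniform over $\phi\in\cq_K$, for $\beta$ small enough.

Put $n=\lceil\beta^{-\eta/4}\rceil$ and $\beta^+=n\beta$. A \emph{$\beta$-cell} is a set $[j\beta,(j+1)\beta]\cap[0,T]$. It is \emph{active} if $|\phi|\le\beta^H$ at one of its points. On an active $\beta^+$-cell we have $|\phi|\le\frac1{2K}$, hence $|\psi|\ge\frac1{2K}$. For $t_0\le t$ in such a cell, \eqref{eq:controlled} gives
\begin{equation}\label{eq:freeze}
\beta^{-H}|\phi_t-\phi_{t_0}-\psi_{t_0}\cdot(\zeta_t-\zeta_{t_0})|+|\psi_t-\psi_{t_0}|\le2Kn^{H+\eta}\beta^\eta\le1/n .
\end{equation}

\step{Step 1: Counting active cells.} This step adapts \cite[Theorem 4.3]{ABMP}. Let $\cn(\beta)$ be $\beta^{1-H}$ times the largest number of active $\beta$-cells of an element of $\cq_K$. Each active $\beta$-cell lies in an active $\beta^+$-cell. By \eqref{eq:freeze} and the first bound in \eqref{eq:affine} for $f(w)=(3-\min|w|)^+$, the latter contains at most $\beta^{-\iota}n^{1-H}+1$ active $\beta$-cells. Thus $\cn(\beta)\le\beta^{-2\iota}\cn(\beta^+)$ for $\beta\le\beta_0$.

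Since $\beta^+\ge\beta^{1-\eta/4}$, iterating until the scale exceeds $\beta_0$ gives $\cn(\beta)\le C\beta^{-8\iota/\eta}$. As $\iota$ is arbitrary, $\cn(\beta)\le C_\iota\beta^{-\iota}$ for every $\iota>0$.

\step{Step 2: The basic estimate.} Fix $f\in\cl_1$. We show that for some $\mu_1>0$, all intervals $I$ and all $\beta'\in[\beta/2,\beta]$,
\begin{equation}\label{eq:basic}
\Big|S^1_\beta(f,\phi,I)-\int_I\bar f(|\psi_t|)\,\ell^\phi_{\beta'}(dt)\Big|\le C\beta^{\mu_1}.
\end{equation}
Let $\rho=(\beta/\beta')^H$ and $w^j=\beta^{-H}\phi_{(j+\cdot)\beta}$. Up to an error $C\beta^{1-H}$ from the two ends of $I$, the difference equals
\[
\beta^{1-H}\sum_j\Big(f(w^j)-\int_0^1\bar f(|\psi_{(j+t)\beta}|)\,\rho\,k(\rho w^j_t)\,dt\Big).
\]
A nonzero term requires $|\phi_{j\beta}|\le C\beta^{H'}$, where $H'<H$ is arbitrary. For $H'>H(1-\eta/4)$, this forces the surrounding $\beta^+$-cell to be active.

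Group the terms by $\beta^+$-cells, and let $t_0$ be the left end of a group in an active cell. Replace $\phi_t$ by $\phi_{t_0}+\psi_{t_0}\cdot(\zeta_t-\zeta_{t_0})$ and $\psi_t$ by $\psi_{t_0}$. By \eqref{eq:freeze} this changes the sum of the group by at most $C$. By \eqref{eq:affine} and Step 1, the total is therefore at most
\[
C\beta^{1-H}(\beta^+)^{H-1-\iota}\beta^{-\iota}n^{1-H-\mu_0}\le C\beta^{\eta\mu_0/4-2\iota}.
\]
This proves \eqref{eq:basic}.

\step{Step 3: The local time.} With $f=k_1$, \eqref{eq:basic} gives $|\ell^\phi_\beta(I)-\ell^\phi_{\beta'}(I)|\le C\beta^{\mu_1}$. Summing over dyadic scales, the continuous functions $(t,\phi)\mapsto\ell^\phi_\beta([0,t])$ converge uniformly. Their boundedness gives \eqref{eq:margin}, and (i) is proved.

\step{Step 4: General functionals.} By (i) and \eqref{eq:basic}, for fixed $f\in\cl_1$,
\[
S^1_\beta(f,\phi^\beta,I)\longrightarrow\int_I\bar f(|\psi_t|)\,\ell^\phi(dt).
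\]
The same holds for $S^N_\beta$ and $f\in\cl_N$, by applying this at scale $N\beta$ to $w\mapsto f(N^Hw_{\cdot/N})$. Both sides are integrals of $f$ against measures on $C([0,N])$, which we call $\mathbf m_\beta$ and $\mathbf m$.

On a separable metric space, weak convergence of finite measures can be tested on the constant $1$ and a countable family of Lipschitz functions $h$ with bounded support. Since $F_Ah\in\cl_N$, outside a single null set we get $F_A\mathbf m_\beta\to F_A\mathbf m$ weakly for all integers $A,N$. Moreover $w_0w_N\neq0$ for $\mathbf m$-almost every $w$. Item (ii) follows from Skorokhod's representation and Fatou's lemma, applied to the bounded functions $f_\beta/F_{A+1}$.

For (iii), apply (ii) to $w\mapsto\int_0^1\xi(w_t)\,dt$, where $\xi\ge0$ is Lipschitz, has compact support, and approximates $\one_{(a,a']}$ from above or below. \qed

\section{The problem with a frozen switching function}\label{sec:frozen}

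\subsection{The cost of a transition}
Recall \eqref{eq:scales} and take $L\ge1$, so that $\theta\le1$. When time is measured in units of $\beta$, the class $\ca_L$ on a block of length $N$ becomes the set $\cb_L$ of curves on $[0,N]$ satisfying
\begin{equation}\label{eq:resc}
W_2(\ga_s,\ga_t)\le(|t-s|/\theta)^\ep ,
\end{equation}
which are strict if those of $\ca_L$ are. We set $\ce_L(\ga)=\la^{-1}\int_0^N\ga_t(g)\,dt$. Since $W_2\le1$, condition \eqref{eq:resc} is void for $|t-s|\ge\theta$. Hence two admissible curves with a common endpoint can be joined by a pause of length $\theta$.

In cases (C) and (D), call \emph{transition} a curve on some $[0,\tau]$ from $\delta_0$ to $\delta_1$ with $W_2(\ga_s,\ga_t)\le|t-s|^\ep$, strict in case (D). Define
\begin{equation}\label{eq:cg}
c_g=\inf\Big\{(\tau+2)^{r-1}\int_0^\tau\ga_t(g)\,dt:\ \ga\text{ a transition on }[0,\tau]\Big\}.
\end{equation}

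\begin{lemma}\label{lem:cg}
One has $0<c_g<\infty$.
\end{lemma}

\begin{proof}
Finiteness is clear. A strict transition spends time at least $3^{-1/\ep}$ in $[\frac13,\frac23]$, which settles (D).

In case (C), let $\Pi(a)=\one_{a>1/2}$. We have $|\Pi(a')-\Pi(a)|\le C(g(a)+|a-a'|^2)$ for some $C\ge1$, as one sees by distinguishing whether $a\in[\frac14,\frac34]$. Extend a transition by constants outside $[0,\tau]$. An optimal coupling gives $\ga_{t+h}(\Pi)-\ga_t(\Pi)\le C(\ga_t(g)+h^{2\ep})$. Integrating over $t\in[-h,\tau]$, we get for $h\le1$
\[
h\le C\int_0^\tau\ga_t(g)\,dt+C(\tau+2)h^{2\ep}.
\]
Since $(r-1)(2\ep-1)=1$, the choice $h=(2C(\tau+2))^{1-r}$ makes the last term equal to $h/2$. Thus $c_g\ge(2C)^{-r}$.
\end{proof}

For measurable $u:[0,N]\to[0,1]$, taken modulo null sets, define a penalty $P(u)$ as follows.
\begin{enumerate}
\item[(A)] $P(u)=0$ if $|u_t-u_s|\le|t-s|^\ep$ for all $s,t$, and $P(u)=\infty$ otherwise.
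\item[(B)] The same, with $2\ep$ in place of $\ep$.
\item[(C)] $P(u)=c_g\int_0^N|\dot u|^r\,dt$ if $u\in W^{1,r}$, and $P(u)=\infty$ otherwise.
\item[(D)] $P(u)$ is $c_g$ times the total variation of $u$.
\end{enumerate}

\begin{lemma}\label{lem:gamma}
Let $L\to\infty$.
\begin{enumerate}
\item[(i)] If $\ga^L\in\cb_L$ and the means $u^L$ converge weakly to $u$, then $\liminf\ce_L(\ga^L)\ge P(u)$.
\item[(ii)] Let $N\ge5$ and $P(u)<\infty$. Suppose that $u=i$ on $[0,1]$ and $u=j$ on $[N-1,N]$, with $i,j\in\{0,1\}$. In case \textup{(D)}, suppose also that $u$ takes values in $\{0,1\}$. Then for large $L$ there are $\ga^L\in\cb_L$, equal to $\delta_i$ and $\delta_j$ on these intervals, with $u^L\to u$ in $L^1$ and $\limsup\ce_L(\ga^L)\le P(u)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i) we may assume that $\ce_L(\ga^L)$ converges to a finite limit.

\step{Step 1: Cases \textup{(A)} and \textup{(B)}.} Here $\theta=1$. A subsequence of $\ga^L$ converges uniformly to a curve $\ga$ satisfying \eqref{eq:resc}, and $|u_t-u_s|\le W_2(\ga_s,\ga_t)$. In case (B) we have $\ga_t(g)=0$ for all $t$. So $\ga_t$ is a Bernoulli law and $W_2^2(\ga_s,\ga_t)=|u_t-u_s|$. This proves (i). For (ii), take $\delta_{u_t}$ in case (A) and $(1-u_t)\delta_0+u_t\delta_1$ in case (B).

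\step{Step 2: Lower bound in cases \textup{(C)} and \textup{(D)}.} Now $\theta\to0$ and $\la=\theta^r$. Call $t$ \emph{good} if $\ga^L_t(g)\le\la\theta^{-1/2}$. The other times have measure $O(\theta^{1/2})$. Fix $h>0$ and suppose that $t$ and $t+h$ are good.

We extend $\ga^L|_{[t,t+h]}$ at both ends. On the right, pause for time $\theta$, and then move each point $a$ to $\Pi(a)$ at constant speed during time $\theta$. On the left, do the same in reverse. The extended curve satisfies \eqref{eq:resc}, is strict in case (D), and has duration $h+4\theta$. By Hypothesis \ref{hyp:cost}, $g(a')\le Cg(a)$ for $a'$ between $a$ and $\Pi(a)$. The extension therefore adds at most $C\theta^{1/2}$ to the energy. Its endpoints are Bernoulli laws. Since $\la\theta^{-1/2}\to0$, their means differ by an amount $\fm=|u^L_{t+h}-u^L_t|+o(1)$, uniformly in good $t,t+h$.

Suppose $\fm>0$; in case (D) this means $\fm=1$. Let $Q_s:(0,1)\to[0,1]$ be the quantile functions of the extended curve, so that $W_2$ is the $L^2$ distance between them. On an interval $S$ of length $\fm$, the function $Q_s$ goes from $0$ to $1$, or from $1$ to $0$. Consider the law of $Q_s$ under normalized Lebesgue measure on $S$. This curve satisfies \eqref{eq:resc} with $\theta$ replaced by
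\begin{equation}\label{eq:thetam}
\theta_\fm=\theta\,\fm^{1/(2\ep)},\qquad\text{and}\qquad\theta_\fm^r=\la\,\fm^{r-1}.
\end{equation}
After a change of time scale, and possibly a time reversal, it is a transition of duration $(h+4\theta)/\theta_\fm$. By \eqref{eq:cg}, the energy of the extended curve is at least
\[
\la^{-1}\fm\,\theta_\fm\,c_g\Big(\frac{h+6\theta}{\theta_\fm}\Big)^{1-r}=c_g\,\fm^r(h+6\theta)^{1-r}.
\]
This bound is trivial if $\fm=0$. We have thus shown that
\[
\la^{-1}\int_t^{t+h}\ga^L_s(g)\,ds\ge c_gh^{1-r}|u^L_{t+h}-u^L_t|^r-o(1).
\]
Integrate over those $t$ for which $t$ and $t+h$ are good, and use weak lower semicontinuity:
\[
\lim\ce_L(\ga^L)\ge c_g\int_0^{N-h}\Big|\frac{u_{t+h}-u_t}{h}\Big|^r dt .
\]
Letting $h\to0$ proves (i).

\step{Step 3: Construction in cases \textup{(C)} and \textup{(D)}.} Fix $\iota>0$ and a transition $\ga^*$ on $[0,\tau]$ which attains \eqref{eq:cg} up to $\iota$. In case (D), $u$ has finitely many jumps. Replace each of them by $\ga^*$ or its reversal, run in time $\tau\theta$ inside $[1,N-1]$. As $\theta=\la$, each jump costs at most $c_g+\iota$.

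In case (C) we may assume that $u$ is piecewise linear, because linear interpolation with nodes including $1$ and $N-1$ does not increase $P$. At the nodes, and on pieces where $u$ is constant, we use the Bernoulli law with mean $u$. Consider a piece of duration $h$ on which $u$ increases by $M>0$; a decrease is treated by time reversal of $\ga^*$. Let $n$ be the largest integer such that, with $\fm=M/n$,
\[
n(\tau+2)\theta_\fm\le h-\theta .
\]
The left side equals $(\tau+2)\theta M^{1/(2\ep)}n^{1/r}$. Hence $n\to\infty$ and $n(\tau+2)\theta_\fm\to h$. Send $n$ packets of mass $\fm$ from $0$ to $1$, one after another. Each packet follows $\ga^*$ in time $\tau\theta_\fm$, and is followed by a pause of length $2\theta_\fm$. Then pause until the end of the piece.

Let us check \eqref{eq:resc}. If $[s,t]$ meets the motion of at most one packet, then
\[
W_2^2(\ga_s,\ga_t)\le\fm(|t-s|/\theta_\fm)^{2\ep}=(|t-s|/\theta)^{2\ep}.
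\]
If it meets the motions of $l+1\ge2$ packets of one piece, then $|t-s|\ge2l\theta_\fm$. Since $2\ep>1$, we get $W_2^2\le(l+1)\fm\le(2l)^{2\ep}\fm\le(|t-s|/\theta)^{2\ep}$. If it meets motions in two different pieces, then $|t-s|\ge\theta$.

The means converge uniformly to $u$. By \eqref{eq:thetam}, the energy of the piece is
\[
n\la^{-1}\fm\,\theta_\fm\int_0^\tau\ga^*_t(g)\,dt\le(c_g+\iota)M^r\big(n(\tau+2)\theta_\fm\big)^{1-r}\longrightarrow(c_g+\iota)M^rh^{1-r}.
\]
A diagonal argument in $\iota$ and in the interpolation proves (ii).
\end{proof}

\subsection{The constant $\kappa$}
For $N>0$ and $w\in C([0,N])$, define
\begin{equation}\label{eq:fN}
f_N(w)=\inf_u\Big\{\int_0^N(w_t^+-w_tu_t)\,dt+P(u)\Big\}.
\end{equation}
For $N\ge5$, let $f_N^\circ(w)$ be the same infimum under the conditions $u=\one_{w_0>0}$ on $[0,1]$ and $u=\one_{w_N>0}$ on $[N-1,N]$. Both functions vanish if $w$ has no zero, and both are at most $C_NF_2$.

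\begin{lemma}\label{lem:kappa}
There is $\kappa\in(0,\infty)$ such that, for every $s>0$,
\[
\lim_{N\to\infty}\frac{\bar f_N(s)}N=\lim_{N\to\infty}\frac{\bar f^\circ_N(s)}N=\kappa s^\nu .
\]
Both ratios are bounded uniformly over $N\ge5$ and $s\le K$. In cases \textup{(A)} and \textup{(B)}, $\kappa$ does not depend on $g$. In cases \textup{(C)} and \textup{(D)}, $\kappa=\kappa_{H,r}\,c_g^{2H/(r+H)}$, where $\kappa_{H,r}$ depends only on $H$ and $r$.
\end{lemma}

\begin{proof}
By restriction, $f_{N+N'}(w)\ge f_N(w)+f_{N'}(w_{N+\cdot})$. The measure $\int\mathrm{Law}(x+sB)\,dx$ is invariant under time shifts, so $\bar f_N(s)$ is superadditive and nondecreasing in $N$. By concatenation, $\bar f_{5n}(s)\le n\bar f_5^\circ(s)$. Hence $\bar f_N(s)/N$ is bounded as stated, and converges to its supremum.

This supremum is positive. Indeed, the infimum in \eqref{eq:fN} is attained. If it is zero and $|\{w=0\}|=0$, then $u=\one_{w>0}$ satisfies $P(u)=0$, so it has a continuous version and is constant. Thus $f_1(x+sB)>0$ almost everywhere on the set where $x+sB$ takes both signs.

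To compare $f_N^\circ$ with $f_N$, let $\xi_t=\min(1,(2-t)^+)$. Replace a competitor $u$ by $u\vee\xi$ if $w_0>0$, and by $u\wedge(1-\xi)$ otherwise. Proceed symmetrically at the right end. This increases $P$ by at most a constant. It increases the integral by at most $2\osc_{[0,2]}w+2\osc_{[N-2,N]}w$. Therefore
\[
0\le f_N^\circ(w)-f_N(w)\le C\big(1+\osc_{[0,2]}w+\osc_{[N-2,N]}w\big)\one_{|w_0|\le\osc w}.
\]
It follows that $\bar f_N^\circ(s)-\bar f_N(s)\le C_KN^H=o(N)$.

It remains to identify the dependence on $s$. In cases (A) and (B), $f_N(sw)=sf_N(w)$, so $\bar f_N(s)=s^2\bar f_N(1)$. In cases (C) and (D), let $f_N^1$ correspond to $c_g=1$, and choose $\rho$ with $s\rho^{1+H}=c_g\rho^{1-r}$. Then $f_N(s\rho^Hw_{\cdot/\rho})=s\rho^{1+H}f^1_{N/\rho}(w)$. By self-similarity,
\[
\frac{\bar f_N(s)}N=s^2\rho^{2H}\,\frac{\bar f^1_{N/\rho}(1)}{N/\rho},\qquad\text{and}\qquad s^2\rho^{2H}=c_g^{2H/(r+H)}s^\nu .\qedhere
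\]
\end{proof}

\subsection{Asymptotics of the frozen problem}
For $\phi\in\cq_K$ and an interval $I$, set
\[
\Delta_L(\phi,I)=\inf_{\ga\in\ca_L}D_I(\phi,\ga),\qquad\Lambda(\phi,I)=\kappa\int_I|\psi_t|^\nu\,\ell^\phi(dt).
\]
We again omit $I$ when $I=[0,T]$. By Proposition \ref{prop:lln}(i), $\Lambda$ is continuous on $\cq_K$.

\begin{proposition}\label{prop:frozen}
Almost surely, whenever $L\to\infty$ along a sequence and $\phi^L\to\phi$ in some $\cq_K$,
\[
\liminf\la^{-2}\Delta_L(\phi^L,I)\ge\Lambda(\phi,I)\quad\text{for every interval } I,\qquad
\lim\la^{-2}\Delta_L(\phi^L)=\Lambda(\phi).
\]
\end{proposition}

\begin{proof}
Fix an integer $N\ge5$ and put
\[
f_{N,L}(w)=\inf_{\ga\in\cb_L}\Big\{\int_0^N(w_t^+-w_tu_t)\,dt+\ce_L(\ga)\Big\}.
\]
Define $f^\circ_{N,L}$ by imposing in addition the Dirac masses at $\one_{w_0>0}$ on $[0,1]$ and at $\one_{w_N>0}$ on $[N-1,N]$. These functions vanish if $w$ has no zero. By Lemma \ref{lem:gamma}(ii), they are at most $C_NF_2$ for large $L$.

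If $w^L\to w$ and $w_0w_N\ne0$, Lemma \ref{lem:gamma} gives
\[
\liminf f_{N,L}(w^L)\ge f_N(w),\qquad\limsup f^\circ_{N,L}(w^L)\le f_N^\circ(w).
\]
In case (D) we use here the coarea formula, by which the infimum defining $f_N^\circ$ may be restricted to $\{0,1\}$-valued $u$.

Cut time into blocks of length $N\beta$. On each block, $\la^{-2}D_I$ is $\beta^{1-H}$ times the rescaled functional. By restriction,
\[
\la^{-2}\Delta_L(\phi^L,I)\ge N^{-1}S^N_\beta(f_{N,L},\phi^L,I).
\]
Conversely, competitors for $f^\circ_{N,L}$ on successive blocks can be concatenated, since $\theta\le1$. Keep the control constant on the last incomplete block. This costs at most $C\beta^{1+H'}$ for any $H'<H$, which is $o(\la^2)$ when $H'>2H-1$. Hence
\[
\la^{-2}\Delta_L(\phi^L)\le N^{-1}S^N_\beta(f^\circ_{N,L},\phi^L,[0,T])+o(1).
\]
Apply Proposition \ref{prop:lln}(ii) to both bounds. Then let $N\to\infty$, using Lemma \ref{lem:kappa} and dominated convergence.
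\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Fix a sample path for which the preceding results and \eqref{eq:T} hold. By Lemma \ref{lem:expansion}, there is $K$ such that $(\phi^u+\xi,\psi^u)\in\cq_K$ for all $u$ in a neighborhood of $\co$ and all $\xi$ small in $C^1$. Proposition \ref{prop:lln} shows that $\ell^u=\ell^{\phi^u}$ is the limit described in the theorem. It also shows that the minimum $\Lambda_*=\min_{u\in\co}\Lambda(\phi^u)$ is attained. Throughout, $L\to\infty$ along an arbitrary sequence.

\step{Step 1: Distance to the bang-bang control.} Let $\phi^L\to\phi$ in $\cq_K$, put $v^L=\one_{\phi^L>0}$, and for $u^L\in\cu$ let $d_L=\int_0^T|\phi^L|\,|u^L-v^L|\,dt$. For any $a>0$,
\[
\|u^L-v^L\|_{L^1(I)}\le|\{t\in I:|\phi^L_t|\le a\}|+d_L/a .
\]
Optimizing in $a$ with the help of \eqref{eq:margin} gives
\begin{equation}\label{eq:L1}
\|u^L-v^L\|_{L^1}^2\le Cd_L .
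\end{equation}
This is the usual consequence of a measure condition in bang-bang theory; see for instance \cite{DH}. If $d_L\le C\la^2$, we may instead take $a=M\la$, use Proposition \ref{prop:lln}(iii), and optimize in $M$. This yields
\begin{equation}\label{eq:L1loc}
\limsup\la^{-1}\|u^L-v^L\|_{L^1(I)}\le C\,\ell^\phi(I)^{1/2},
\end{equation}
with $C$ independent of $I$.

\step{Step 2: Upper bound.} Let $\bar u\in\co$ and $\phi=\phi^{\bar u}$. By \eqref{eq:expansion}, $\int\phi(v-\bar u)\le0$ for all $v\in\cu$. Since $\{\phi=0\}$ is a null set, $\bar u=\one_{\phi>0}$. By Proposition \ref{prop:frozen}, we can choose $\ga^L\in\ca_L$ with
\[
D(\phi,\ga^L)=\la^2(\Lambda(\phi)+o(1)).
\]
By \eqref{eq:L1}, $e^L=\la^{-1}(u^L-\bar u)$ is bounded in $L^1$. We claim that $\|e^L\|_*\to0$.

For $\xi\in C^1([0,T])$, the definition \eqref{eq:D} and the bound \eqref{eq:margin} give
\begin{align*}
D(\phi+\la\xi,\ga^L)&=D(\phi,\ga^L)-\la^2\int_0^T\xi e^L\,dt+\int_0^T\big[(\phi+\la\xi)^+-\phi^+-\la\xi\bar u\big]dt\\
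&\le D(\phi,\ga^L)-\la^2\int_0^T\xi e^L\,dt+C\la^2\|\xi\|_\infty^2 .
\end{align*}
By Proposition \ref{prop:frozen}, the left side is at least $\la^2(\Lambda(\phi)-o(1))$. Hence $\limsup\int\xi e^L\le C\|\xi\|_\infty^2$. Replacing $\xi$ by $\pm s\xi$ and letting $s\downarrow0$, we get $\int\xi e^L\to0$. By \eqref{eq:L1loc} and the absence of atoms, $\limsup\|e^L\|_{L^1(I)}$ is uniformly small for short intervals $I$. Approximating indicators by $C^1$ functions, we obtain $\int_0^te^L\to0$ for each $t$, and then uniformly in $t$. The claim is proved.

The remainder in \eqref{eq:expansion} for the pair $(\bar u,u^L)$ is therefore $o(\la^2)$. Consequently $V-J(\ga^L)=D(\phi,\ga^L)+o(\la^2)$. Minimizing over $\bar u$ gives
\begin{equation}\label{eq:upper}
\limsup\la^{-2}(V-V_L)\le\Lambda_* .
\end{equation}

\step{Step 3: An a priori bound for good controls.} Let $\ga^L\in\ca_L$ satisfy $V-J(\ga^L)\le C\la^2$, and pass to a subsequence with $u^L\to\bar u$. Since $\cj(u^L)\ge J(\ga^L)$, we have $\bar u\in\co$. Moreover $\phi^L:=\phi^{u^L}\to\phi:=\phi^{\bar u}$ in $\cq_K$. With the notation of Step 1, \eqref{eq:expansion} and \eqref{eq:L1} give, for $s\in[0,1]$,
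\[
C\la^2\ge\cj\big(u^L+s(v^L-u^L)\big)-\cj(u^L)\ge(s-C's^2)\,d_L .
\]
A fixed small $s$ yields $d_L\le C\la^2$. Thus $\|u^L-v^L\|_{L^1}\le C\la$, and \eqref{eq:L1loc} holds.

\step{Step 4: Lower bound.} Fix $\iota>0$ and partition $[0,T]$ into finitely many intervals $I$ with $\ell^\phi(I)\le\iota$. We rearrange $u^L$ inside each of them. If $\ell^\phi(I)=0$, put $\tilde u^L=u^L$ on $I$. If $\ell^\phi(I)>0$, put
\[
\tilde u^L=\one\{\phi^L>a^L_I\}\ \text{ on } I,\qquad\text{with } a_I^L=O(\la) \text{ such that }\int_I\tilde u^L\,dt=\int_Iu^L\,dt .
\]
Such a level exists for large $L$. Indeed, $a\mapsto|\{t\in I:\phi^L_t>a\}|$ is continuous near $0$, by \eqref{eq:margin} applied to $\phi^L-a$. By Proposition \ref{prop:lln}(iii), its values at $\pm M\la$ differ from $\int_Iv^L$ by $\mp(M\ell^\phi(I)+o(1))\la$. Since $|\int_I(u^L-v^L)|\le C\la$, the intermediate value theorem applies for large $M$.

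On such an interval $\tilde u^L-v^L$ has constant sign, so $\|\tilde u^L-v^L\|_{L^1(I)}=|\int_I(u^L-v^L)|$. Hence $\|\tilde u^L-u^L\|_{L^1(I)}\le2\|u^L-v^L\|_{L^1(I)}$ on every interval of the partition. Also $\tilde u^L-u^L$ has zero integral on each of them. By Step 3,
\begin{equation}\label{eq:rearr}
\|\tilde u^L-u^L\|_{L^1}\le C\la,\qquad\limsup\la^{-1}\|\tilde u^L-u^L\|_*\le C\sqrt\iota ,
\end{equation}
where $C$ does not depend on the partition. When $\ell^\phi(I)>0$, the zero integral also gives
\[
\int_I\big(\phi^L(\tilde u^L-u^L)+\ga^L_t(g)\big)dt=D_I(\phi^L-a_I^L,\ga^L)\ge\Delta_L(\phi^L-a_I^L,I).
\]
When $\ell^\phi(I)=0$, the left side is nonnegative and $\Lambda(\phi,I)=0$.

Now $V-J(\ga^L)\ge\cj(\tilde u^L)-\cj(u^L)+\int_0^T\ga^L_t(g)\,dt$. Combining \eqref{eq:expansion}, \eqref{eq:rearr} and Proposition \ref{prop:frozen}, we find
\[
\liminf\la^{-2}(V-J(\ga^L))\ge\Lambda(\phi)-C(\rho+C_\rho\sqrt\iota).
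\]
Letting $\iota\to0$ and then $\rho\to0$, we end up with
\begin{equation}\label{eq:lower}
\liminf\la^{-2}(V-J(\ga^L))\ge\Lambda(\phi^{\bar u})\ge\Lambda_* .
\end{equation}

\step{Step 5: Conclusion.} Take $\ga^L$ with $J(\ga^L)=V_L-o(\la^2)$. By \eqref{eq:upper}, Steps 3 and 4 apply along any subsequence on which $u^L$ converges. Then \eqref{eq:upper} and \eqref{eq:lower} prove (i) and (ii).

For (iii), the set $\cv^{\ep,L}$ is convex because $W_2^2$ is jointly convex. If $\ga^L$ is a maximizer and $\ga\in\cv^{\ep,L}$, the derivative of $J$ at $\ga^L$ in the direction $\ga-\ga^L$ is nonpositive. This derivative equals $D(\phi^{u^L},\ga^L)-D(\phi^{u^L},\ga)$. Hence
\[
\int_0^T\max_aq_t(a;\ga^L)\,dt=D(\phi^{u^L},\ga^L)=\Delta_L(\phi^{u^L}).
\]
Item (iii) now follows from (ii) and Proposition \ref{prop:frozen}. \qed

\section{Positivity and the Lipschitz case}\label{sec:positive}

\subsection{A class of problems with a positive limit}
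On the support of $\ell^u$ we have $\psi^u\ne0$. The limit in \eqref{eq:main} is thus positive exactly when $\ell^u\ne0$ for every $u\in\co$. We verify this when the two extreme actions are equally good at the terminal time.

\begin{proposition}\label{prop:positive}
In addition to Hypotheses \ref{hyp:coeff} and \ref{hyp:cost}, assume that $d=1$ and $\nabla G\cdot b_1+R_1\equiv0$. Then the limit in \eqref{eq:main} is positive for almost every sample path satisfying \eqref{eq:T}.
\end{proposition}

\begin{proof}
We first recall why the local time $l_t$ of $B$ at $0$ is almost surely positive for $t>0$. It has positive mean, it increases with $t$, and it has the law of $t^{1-H}l_1$. So the events $\{l_t>0\}$ agree up to null sets, and they are invariant under scaling. The scaling flow is ergodic, because $e^{-Ht}B_{e^t}$ is a stationary Gaussian process whose covariance tends to $0$. By time reversal, $\zeta-\zeta_T$ also has nonzero local time at $0$ almost surely.

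Let $E_\rho$ be the set of paths $\zeta$ with the following property: every pair satisfying \eqref{eq:controlled} with constant $\rho$, and with $\phi_T=0$, $\psi_T=1$, has $\liminf_{\beta\to0}\ell^\phi_\beta([0,T])>0$. Its complement is the projection of a Borel set, so $E_\rho$ is universally measurable. As $\rho\to0$, all such pairs converge to $(\zeta-\zeta_T,1)$ inside some $\cq_K$. By Proposition \ref{prop:lln}(i), $\mathbf P(\zeta\in E_\rho)\to1$.

For $h=1/n$, set $\tau_h(t)=(1-h)T+ht$ and $\zeta^h=h^{-H}(\zeta\circ\tau_h-\zeta_{\tau_h(0)})$. This process has the law of $\zeta$. With probability at least $\mathbf P(\zeta\in E_\rho)$, we have $\zeta^{1/n}\in E_\rho$ for infinitely many $n$. Almost surely, this occurs for some $\rho>0$.

Let $u\in\co$. By assumption $\phi^u_T=0$, so $\psi^u_T\neq0$. The pair
\[
\big(h^{-H}\phi^u\circ\tau_h,\ \psi^u\circ\tau_h\big)/\psi^u_T
\]
satisfies \eqref{eq:controlled} relative to $\zeta^h$, with constant $O(h^\eta)$, and its terminal value is $(0,1)$. It therefore has nonzero local time for some $h$. Undoing the scaling gives $\ell^u\ne0$.
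\end{proof}

\begin{remark}
Take $m=d=1$, $\si=b_1=1$, $R_1(x)=x$ and $G(x)=-x^2/2$, with any $b_0$ and $R_0$ allowed by Hypothesis \ref{hyp:coeff}. Then $\psi^u\equiv1$, so \eqref{eq:T} always holds and Proposition \ref{prop:positive} applies. For these problems every exponent in the table of the introduction is attained almost surely.
\end{remark}

\subsection{The Lipschitz case}
For $\ep=1$, the dependence of $\kappa$ on the barrier is explicit.

\begin{proposition}
Let $\ep=1$ and let $g$ be a barrier. Then $c_g=(\int_0^1\sqrt g\,da)^2$ in case \textup{(C)}, and $c_g=\int_0^1g\,da$ in case \textup{(D)}.
\end{proposition}

\begin{proof}
A strict transition satisfies $\int g(u_t)\,dt\ge\int g(u_t)|\dot u_t|\,dt\ge\int_0^1g$, with equality for $u_t=t$.

In case (C) we have $r=2$. Let $\Gamma(a)=\int_0^a\sqrt g$. The quantile functions of a transition form a $1$-Lipschitz curve in $L^2(0,1)$, so $|\frac{d}{dt}\ga_t(\Gamma)|\le\ga_t(g)^{1/2}$. By the Cauchy--Schwarz inequality, $\Gamma(1)^2\le\tau\int_0^\tau\ga_t(g)\,dt$.

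Conversely, let $\xi$ be an increasing $C^1$ map of $[0,1]$ onto itself, extended by constants. For $h>0$ put $\tau_0=h^{-1}\int_0^1\dot\xi^2$. Let $\ga_t$ be the law of $\xi((t-\tau_0S)/h)$, with $S$ uniform on $[0,1]$. This is a transition of duration $\tau_0+h$ and cost $h\int_0^1g(\xi)$. Letting $h\to0$ gives $c_g\le\int_0^1\dot\xi^2\int_0^1g(\xi)$. Choose $\dot\xi$ proportional to $\sqrt{g(\xi)+\iota}$ and let $\iota\to0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Abe} E. Abedi. Fractional Sobolev paths on Wasserstein spaces and their energy-minimizing particle representations. arXiv:2502.12068.

\bibitem{ABMP} O. Angel, R. Balka, A. M\'ath\'e and Y. Peres. Restrictions of H\"older continuous functions. \emph{Trans. Amer. Math. Soc.} 370 (2018). arXiv:1504.04789.

\bibitem{ACHT} E. Ashkarian, P. Chakraborty, H. Honnappa and S. Tindel. The Pontryagin maximum principle and $Q$-functions in rough environments. arXiv:2601.05354.

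\bibitem{Aut} A. Autran. Singular tracking of fractional Brownian motion under proportional costs. arXiv:2611.01727.

\bibitem{BB} R. Bass and K. Burdzy. The supremum of Brownian local times on H\"older curves. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 37 (2001).

\bibitem{CGPT} M. Caponigro, R. Ghezzi, B. Piccoli and E. Tr\'elat. Regularization of chattering phenomena via bounded variation controls. \emph{IEEE Trans. Automat. Control} 63 (2018). arXiv:1303.5796.

\bibitem{CHT} P. Chakraborty, H. Honnappa and S. Tindel. Pathwise relaxed optimal control of rough differential equations. arXiv:2402.17900.

\bibitem{DLMP} P. Das, R. {\L}ochowski, T. Matsuda and N. Perkowski. Level crossings of fractional Brownian motion. arXiv:2308.08274.

\bibitem{DH} K. Deckelnick and M. Hinze. A note on the approximation of elliptic control problems with bang-bang controls. \emph{Comput. Optim. Appl.} 51 (2012).

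\bibitem{DFG} J. Diehl, P. Friz and P. Gassiat. Stochastic control with rough paths. \emph{Appl. Math. Optim.} 75 (2017).

\bibitem{FV} P. Friz and N. Victoir. \emph{Multidimensional Stochastic Processes as Rough Paths}. Cambridge University Press, 2010.

\bibitem{Jac} J. Jacod. Rates of convergence to the local time of a diffusion. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 34 (1998).

\bibitem{JPR} E. Jakobsen, A. Picarelli and C. Reisinger. Improved order 1/4 convergence for piecewise constant policy approximation of stochastic control problems. arXiv:1901.01193.

\bibitem{JNP} A. Jaramillo, I. Nourdin and G. Peccati. Approximation of fractional local times: zero energy and derivatives. arXiv:1903.08683.

\bibitem{Jeg} P. Jeganathan. Convergence of functionals of sums of r.v.s to local times of fractional stable motions. \emph{Ann. Probab.} 32 (2004).

\bibitem{Mod} L. Modica. The gradient theory of phase transitions and the minimal interface criterion. \emph{Arch. Rational Mech. Anal.} 98 (1987).

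\bibitem{Wol} G. Wolansky. From optimal transportation to optimal teleportation. arXiv:1402.3990.

\end{thebibliography}

\end{document}
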